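# Existence, Determination and Lipschitz Selection of Chebyshev Approximations by $L$-Admissible Subsets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

We work in the space $B(X)$ of bounded real functions on a nonempty set $X$, with the pointwise order and the uniform norm $\|\cdot\|$. Unless stated otherwise, the words *closed*, *separable* and *Lipschitz* refer to this norm. A *weight* is a function $w\in B(X)$ with $\delta=\inf w>0$. We put

$$\|f\|_w=\|wf\|,\qquad \kappa=\|w\|/\delta .$$

For a nonempty set $G\subset B(X)$ and $f\in B(X)$, write

$$\theta=\theta_f=\inf_{g\in G}\|f-g\|_w,\qquad f_1=f-\theta/w,\qquad f_2=f+\theta/w,\qquad Q_f=[f_1,f_2],$$

where $[a,b]=\{h\in B(X):a\le h\le b\}$ is the *interval* with ends $a\le b$. The best weighted approximations to $f$ form the set $G_f=G\cap Q_f$. The *error-determining set* is

$$N_f=\{x\in X: w(x)|f(x)-g(x)|=\theta\ \text{ for all } g\in G_f\}.$$

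A *selection* is a map $T\colon B(X)\to G$ with $Tf\in G_f$ for all $f$. We call $G$ *pointwise closed* if it contains the limit of each of its bounded, pointwise convergent nets.

Let $\operatorname{med}(g,h,k)$ be the pointwise median of three functions. For intervals $E=[a,b]$ and $E'=[a',b']$, set

$$\pi_Eh=\operatorname{med}(a,h,b),\qquad |E|=\|b-a\|,\qquad d(E,E')=\max(\|a-a'\|,\|b-b'\|).$$

We call $|E|$ the *width* of $E$. The median is monotone and commutes with the addition of constants, so

$$\|\pi_Eh-\pi_{E'}h'\|\le\max\big(\|h-h'\|,\ d(E,E')\big).\tag{1}$$

Moreover, $\pi_Eh$ lies pointwise between $h$ and any element of $E$. Hence, for every interval $Q$,

$$E\cap Q\ne\varnothing\quad\text{implies}\quad \pi_E(Q)\subset Q.\tag{2}$$

**Definition 1.** An interval $E$ is *admissible* for $G$ if $\pi_E(G)\subset G$. For $L\ge1$, an *$L$-path* is a family $F(t)$, $t\ge0$, of admissible intervals such that $|F(0)|=0$ and $d(F(s),F(t))\le L|s-t|$.

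For instance, $\{g\}$ is admissible for every $g\in G$. If $G$ is a sublattice, then every interval with ends in $G$ is admissible.

**Definition 2.** A nonempty closed set $G\subset B(X)$ is *$L$-admissible* if

(A) $\operatorname{med}(g,h,k)\in G$ for all $g,h,k\in G$;

(B) for each $g\in G$ there is an $L$-path $E_g$ with $E_g(t)\supset[g-t,g+t]$ for all $t\ge0$.

We fix such paths once and for all. Note that $E_g(0)=\{g\}$ and $E_g(t)\subset[g-Lt,g+Lt]$.

Smarzewski [8], developing work of Ubhaya [9], calls $G$ admissible with respect to $(f_1,f_2)$ if it has a least element $l$ above $f_1$, has a greatest element $u$ below $f_2$, and is stable under adding, or under subtracting, positive constants. He proves that then $G_f=[l,u]\cap G\neq\varnothing$, and he locates $N_f$ between two explicit sets. Extremal majorants and minorants also underlie Ubhaya's Lipschitz selections [10, 11].

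These extremal elements often fail to exist, for example when a discontinuous function is approximated by continuous isotone functions. Blatter and Seever [1] dispensed with them for closed lattice cones containing the constants. Chiacchio, Prolla and Roversi [3] proved, for $w=1$, that best approximations exist in every nonempty closed set that is *stable under truncation*, meaning that

$$\operatorname{med}(g-\alpha,h,g+\alpha)\in G\qquad(g,h\in G,\ \alpha>0).\tag{3}$$

They also showed that $f\mapsto G_f$ is then Lipschitz in the Hausdorff metric. For $G=C(K)$ and $w=1$, Kalton's retraction [6] is a selection with constant 2 when $K$ is compact and metrizable. Candido [2] recently extended this to monotonically normal compact spaces.

In Section 2 we give a necessary and sufficient condition for the existence of a best approximation in a closed set. It holds for every $L$-admissible set, every $f$ and every weight. For these sets we determine $\theta$, $G_f$ and $N_f$ exactly, although extremal best approximations need not exist. Section 3 contains our main result: *for every weight, a separable $L$-admissible set has a selection with Lipschitz constant*

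$$L\,\frac{3\kappa+1}{\kappa+1}<3L,$$

*and this constant is best possible for each $L\ge1$ and each $\kappa\ge1$.* For pointwise closed $L$-admissible sets, separable or not, the best constant is $L$. In Section 4 we show that the sets of [3] are exactly the 1-admissible sets and that they are all convex. We also extend the bound of [2] to arbitrary weights. Section 5 gives nonconvex applications.

The 1-admissible sets include all sets that are admissible in the sense of [8] with respect to $B(X)$ and stable under both adding and subtracting constants. In particular, they include the three families to which that paper applies its theory. A set that is admissible for one pair only, or for one direction of translation only, need not be $L$-admissible, and we do not claim our finer conclusions for it. Indeed, in Example 2 of [8] our formula for $N_f$ fails, and no continuous selection exists because the set is disconnected.

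## 2. Approximation by $L$-Admissible Subsets

Best approximations will be obtained by composing the maps $\pi_E$ in reverse order. This device is familiar from the theory of iterated random functions [4].

**Lemma 1.** *Let $G$ be nonempty and closed, and let $E_1,E_2,\dots$ be admissible intervals with $\inf_n|E_n|=0$. Then the limit*

$$S(E_1,E_2,\dots)=\lim_{n\to\infty}\pi_{E_1}\pi_{E_2}\cdots\pi_{E_n}h$$

*exists and does not depend on $h\in B(X)$. It belongs to $G$ and to every interval $Q$ that meets each $E_n$. For two such sequences,*

$$\|S(E_1,E_2,\dots)-S(E_1',E_2',\dots)\|\le\sup_n d(E_n,E_n').\tag{4}$$

*Proof.* The ranges of the maps $\pi_{E_1}\cdots\pi_{E_n}$ decrease with $n$. By (1), the $n$th range has diameter at most $|E_n|$. The diameters therefore tend to zero, so the limit exists and is independent of $h$. Taking $h\in G$ shows that it lies in $G$. Taking $h\in Q$ and using (2) shows that it lies in $Q$. Repeated use of (1) gives (4). ∎

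**Theorem 1.** *Let $G$ be nonempty and closed. A function $f$ has a best weighted approximation in $G$ if and only if $Q_f$ meets admissible intervals of arbitrarily small width.*

*In particular, best approximations exist for all $f$ and all weights under the following condition: for each $\varepsilon>0$ there is $\alpha>0$ such that every interval $[g-\alpha,g+\alpha]$, $g\in G$, lies in an admissible interval of width at most $\varepsilon$. Condition* (B) *implies this condition.*

*Proof.* If $g\in G_f$, then $\{g\}$ is an admissible interval of width zero that meets $Q_f$. The converse follows from Lemma 1.

Given $\alpha>0$, choose $g\in G$ with $\|f-g\|_w\le\theta+\alpha\delta$. Then $|f-g|\le\theta/w+\alpha$, so $[g-\alpha,g+\alpha]$ meets $Q_f$. This proves the second assertion. Under (B) we may take $\alpha=\varepsilon/(2L)$. ∎

The situation of [8] is the extreme case in which an interval of width zero, namely $\{l\}$, is supplied by the hypotheses. Without extremal elements, translation in one direction does not ensure existence, even for convex lattices.

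**Example 1.** Let $X=\{x_1,x_2,\dots\}\cup\{y_1,y_2,\dots\}\cup\{z\}$, let $w=1$, and let

$$G=\{g\in B(X): g(x_n)\to g(z),\ \ g(y_n)\ge g(x_n)/n\ \text{ for all } n\}.$$

This is a closed convex sublattice, stable under adding positive constants. Put $f(x_n)=0$, $f(y_n)=-1$ and $f(z)=2$.

Define $g\in G$ by $g(x_n)=0$ for $n<N$, $g(x_n)=g(z)=1$ for $n\ge N$, and $g(y_n)=g(x_n)/n$. Its error is $1+1/N$. On the other hand, an element of $G$ with error at most 1 would satisfy $g(y_n)\le0$, hence $g(x_n)\le0$, hence $g(z)\le0$. This is impossible, since $f(z)=2$. Thus $\theta=1$ and $G_f=\varnothing$.

Assume now that (A) holds. Call $C\subset G$ *median convex* if $\operatorname{med}(g,h,k)\in C$ whenever $g,h\in C$ and $k\in G$. We need the standard Helly property of such sets (see [12]).

**Lemma 2.** *Finitely many nonempty median convex sets that meet pairwise have a common element.*

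*Proof.* Use induction on the number $n\ge3$ of sets. For $i=1,2,3$, choose $g_i$ lying in all the sets except possibly the $i$th. Each set contains at least two of the $g_i$, and hence contains their median. ∎

Let $\beta X$ be the Stone–Čech compactification of the discrete space $X$. We identify bounded functions with their continuous extensions to $\beta X$. For fixed $f$, put $e_g=w|f-g|$ and define, for $x\in X$,

$$\begin{aligned}
l(x)&=\sup_{\xi\in\beta X,\ s>\theta}\ \inf\{g(x):g\in G,\ e_g(\xi)<s\},\\
u(x)&=\inf_{\xi\in\beta X,\ s>\theta}\ \sup\{g(x):g\in G,\ e_g(\xi)<s\}.
\end{aligned}\tag{5}$$

Each inner problem in (5) involves the values of $g$ at only two points. The covering arguments below follow the pattern of the classical Kakutani–Stone theorem.

**Theorem 2.** *Let $G$ be $L$-admissible, let $w$ be any weight, and let $f\in B(X)$. Then $G_f\ne\varnothing$, and the following hold.*

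(a) *For each $g\in G$ there is $k\in G_f$ with $\|g-k\|\le L(\|f-g\|_w-\theta)/\delta$.*

(b) *The error is*

$$\theta=\sup_{\xi,\zeta\in\beta X}\ \inf_{g\in G}\ \max\big(e_g(\xi),e_g(\zeta)\big).\tag{6}$$

(c) *The functions $l$ and $u$ in* (5) *are the pointwise infimum and supremum of $G_f$. Thus $G_f=[l,u]\cap G$, and the best approximation is unique if and only if $l=u$.*

(d) *The error-determining set is*

$$N_f=\{x:l(x)=u(x)=f_1(x)\}\cup\{x:l(x)=u(x)=f_2(x)\}.$$

*Proof.* Existence follows from Theorem 1.

(a) Put $t=(\|f-g\|_w-\theta)/\delta$. Since $|f-g|\le\theta/w+t$, the interval $E_g(t)$ meets $Q_f$. Take $h\in G_f$ and $k=\pi_{E_g(t)}h$. Then $k\in G_f$ by (2), and $\|g-k\|\le Lt$.

For (b) and (c), given $s$, write

$$U_g=\{\xi\in\beta X:e_g(\xi)<s\},\qquad C(V)=\{g\in G:V\subset U_g\}\quad(V\subset\beta X).$$

Each $U_g$ is open. Each $C(V)$ is median convex, because $e_{\operatorname{med}(g,h,k)}\le\max(e_g,e_h)$.

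(b) The right side of (6) is at most $\theta$. Let $s$ exceed it. The sets $U_g\times U_g$ then cover $\beta X\times\beta X$, so finitely many of them, say those for $g_1,\dots,g_n$, already do.

Partition $\beta X$ into finitely many nonempty classes according to membership in $U_{g_1},\dots,U_{g_n}$. Any two classes $V,V'$ lie in a common $U_{g_i}$, so $C(V)\cap C(V')\ne\varnothing$. Lemma 2 gives $g\in G$ with $U_g=\beta X$. Hence $\theta\le s$.

(c) Clearly $g\le u$ for all $g\in G_f$, and the choice $\xi=x$ in (5) gives $u\le f_2$. Fix $x\in X$, $c<u(x)$ and $s>\theta$. The set $C_0=\{g\in G:g(x)>c\}$ is median convex. By (5), the sets $U_g$ with $g\in C_0$ cover $\beta X$. Choose a finite subcover $U_{g_1},\dots,U_{g_n}$.

Each $C(U_{g_i})$ contains $g_i\in C_0$ and also contains $G_f$. So Lemma 2 gives $g\in C_0$ with $\|f-g\|_w\le s$. By (a), some $k\in G_f$ satisfies

$$k(x)>c-L(s-\theta)/\delta .$$

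Letting $s\downarrow\theta$ and $c\uparrow u(x)$ proves the assertion about $u$. The assertion about $l$ follows by changing signs. Finally, $G_f\subset[l,u]\cap G\subset Q_f\cap G=G_f$.

(d) If $g,h\in G_f$, then by (1) and (2) the curve $t\mapsto\pi_{E_g(t)}h$, $0\le t\le\|g-h\|$, joins $g$ to $h$ in $G_f$. Thus $\{g(x):g\in G_f\}$ is connected for each $x$. Now $x\in N_f$ means that this set is contained in $\{f_1(x),f_2(x)\}$. By connectedness, this happens exactly when it equals $\{f_1(x)\}$ or $\{f_2(x)\}$. It remains to apply (c). ∎

## 3. Lipschitz Selections of Best Approximations

Put

$$\nu=\frac{\kappa-1}{\kappa+1},\qquad \lambda=2+\nu=\frac{3\kappa+1}{\kappa+1}.$$

Then $0\le\nu<1$ and

$$\kappa(1-\nu)=1+\nu.\tag{7}$$

The ends of $Q_f$ can move at a rate of order $\kappa$ as $f$ varies. The next lemma provides admissible intervals that keep meeting $Q_f$ while moving at a rate below $3L$.

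**Lemma 3.** *Let $G$ be $L$-admissible. For every $f\in B(X)$ and $\varepsilon>0$ there is an $L$-path $F$ such that*

$$F(t)\cap Q_h\ne\varnothing\qquad\text{whenever } h\in B(X)\text{ and } t\ge\lambda\|f-h\|+\varepsilon.\tag{8}$$

*If $G$ is separable, these paths can all be taken from one countable family.*

*Proof.* Let $D$ be a dense subset of $G$, countable if $G$ is separable. Choose a rational $\eta$ with $0<4\eta\le\varepsilon$, and an integer $n$ with $(n-1)\eta>\inf_{g\in G}\|f-g\|$. For $j=1,\dots,n$, define

$$r_j=j\eta,\qquad \sigma_j=\inf\{\theta_h:\|f-h\|\le(j-1)\eta\},$$

$$B_j=[\,f-\sigma_j/w-r_j,\ f+\sigma_j/w+r_j\,].$$

Then $\sigma_1\ge\dots\ge\sigma_n=0$. For each $j$ there are $h$ with $\|f-h\|\le(j-1)\eta$ and $g_j\in D$ with $\|h-g_j\|_w<\sigma_j+\delta\eta$. It follows that $g_j\in B_j$. Set

$$\varphi_j=\sigma_j/\|w\|+(1-\nu)r_j,\qquad J=\{j:\varphi_j\le\varphi_i\text{ for all }i\le j\},\qquad I_j=E_{g_j}(\nu r_j).$$

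Note that $1\in J$. We first show that

$$I_j\cap B_i\ne\varnothing\qquad(j\in J,\ i<j).\tag{9}$$

Indeed, $\varphi_j\le\varphi_i$ gives $(\sigma_i-\sigma_j)/w\ge(1-\nu)(r_j-r_i)$. Hence

$$|f-g_j|\le\sigma_j/w+r_j\le\sigma_i/w+r_i+\nu r_j .$$

So the subinterval $[g_j-\nu r_j,\,g_j+\nu r_j]$ of $I_j$ meets $B_i$.

Next we construct $F$. Write $J=\{j_1<\dots<j_p\}$ and

$$g=\pi_{I_{j_p}}\cdots\pi_{I_{j_1}}g_1.\tag{10}$$

For $i\in J$ and $0\le t\le\nu r_i$, let $\gamma_i(t)$ be the result of replacing $I_i$ by $E_{g_i}(\nu r_i-t)$ in (10). By (1), $\gamma_i$ is an $L$-Lipschitz curve in $G$, and it starts at $g$. Its endpoint $k_i=\gamma_i(\nu r_i)$ is obtained from $g_i$ by applying the maps $\pi_{I_j}$ with $j\in J$, $j>i$. Therefore (2) and (9) give

$$k_i\in G\cap B_i.\tag{11}$$

Define $L$-paths

$$F_i(t)=\begin{cases}\{\gamma_i(t)\},&0\le t\le\nu r_i,\\ E_{k_i}(t-\nu r_i),&t\ge\nu r_i,\end{cases}$$

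and let $F(t)$ be the smallest interval containing all $F_i(t)$, $i\in J$. Its ends are $L$-Lipschitz in $t$, and $F(0)=\{g\}$.

If $H$ is the smallest interval containing two intervals $E$ and $E'$, a pointwise check gives

$$\pi_Hh=\operatorname{med}(h,\pi_Eh,\pi_{E'}h).$$

By (A) and induction, each $F(t)$ is therefore admissible, so $F$ is an $L$-path. It is determined by $\eta$, $J$ and the elements $g_j\in D$, $j\in J$. When $D$ is countable, only countably many paths arise.

It remains to prove (8). Let $h\in B(X)$ and $r=\|f-h\|$. Let $j\le n$ be the least index with $(j-1)\eta\ge r$, or let $j=n$ if there is none. In either case,

$$\sigma_j\le\theta_h,\qquad r_j\le r+2\eta .$$

Choose $i\le j$ with $\varphi_i=\min(\varphi_1,\dots,\varphi_j)$. Then $i\in J$. From $\varphi_i\le\varphi_j$ and (7) we get

$$0\le(\sigma_i-\sigma_j)/w\le\kappa(1-\nu)(r_j-r_i)=(1+\nu)(r_j-r_i).$$

Together with (11), this yields

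$$|h-k_i|\le r+\sigma_i/w+r_i\le\theta_h/w+r+(1+\nu)r_j-\nu r_i .$$

Consequently $F_i(t)=E_{k_i}(t-\nu r_i)$ meets $Q_h$ for all $t\ge r+(1+\nu)r_j$. Since $F_i(t)\subset F(t)$ and $r+(1+\nu)r_j\le\lambda r+4\eta$, we obtain (8). ∎

We now prove the main result. Part (b) is a nonlinear and weighted counterpart of the nonexpansive selections known for weakly externally hyperconvex sets [5, 7]. Its proof uses the point-by-point extension method customary in that theory.

**Theorem 3.** *Let $G$ be $L$-admissible and let $w$ be any weight.*

(a) *If $G$ is separable, there is a selection $T$ such that*

$$\|Tf-Th\|\le L\,\frac{3\kappa+1}{\kappa+1}\,\|f-h\|\qquad(f,h\in B(X)).$$

(b) *If $G$ is pointwise closed, there is a selection with Lipschitz constant $L$.*

*For each $L\ge1$ and $\kappa\ge1$, both constants are best possible over the respective classes of sets and weights.*

*Proof.* (a) Let $\mathcal F$ be a countable family as in Lemma 3, each member of which satisfies (8) for some $f$ and $\varepsilon$. For $F\in\mathcal F$, put

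$$s_F(h)=\inf\{s\ge0:F(t)\cap Q_h\ne\varnothing\text{ for all }t\ge s\},$$

$$t_F(f)=\sup_{h\in B(X)}\big(s_F(h)-\lambda\|f-h\|\big).$$

By (8), $s_F$ is finite. The infimum is attained, because the ends of $F(t)$ are continuous in $t$, and $[a,b]$ meets $[a',b']$ exactly when $a\le b'$ and $a'\le b$.

Again by (8), $t_F$ is finite at some point. Hence it is finite everywhere and $\lambda$-Lipschitz. Moreover $t_F\ge s_F\ge0$, and Lemma 3 gives

$$\inf_{F\in\mathcal F}t_F(f)=0\qquad\text{for every } f\in B(X).$$

List $\mathcal F$ as $F^1,F^2,\dots$, with repetitions if necessary, and let $H_n(f)=F^n(t_{F^n}(f))$. These intervals are admissible and meet $Q_f$. Since $|H_n(f)|\le2Lt_{F^n}(f)$, their widths have infimum zero. Also,

$$d(H_n(f),H_n(h))\le L\lambda\|f-h\|.$$

By Lemma 1, $Tf=S(H_1(f),H_2(f),\dots)$ is the required selection.

(b) For $g\in G$ and $t\ge0$, let $W(g,t)$ be the set of endpoints of $t$-Lipschitz curves $\gamma\colon[0,1]\to G$ starting at $g$. This set is median convex: if $\gamma,\gamma'$ are such curves and $k\in G$, then so is $\operatorname{med}(\gamma,\gamma',k)$. Cutting a curve into two parts shows that

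$$g'\in W(g,s+t)\quad\text{implies}\quad W(g,s)\cap W(g',t)\ne\varnothing.\tag{12}$$

Take $h_1,\dots,h_n\in B(X)$, numbered so that $\theta_{h_1}\le\dots\le\theta_{h_n}$, and put $d_{ij}=\|h_i-h_j\|$. We choose successively

$$g_j\in G_{h_j}\cap\bigcap_{i<j}W(g_i,Ld_{ij}).$$

All these sets are nonempty and median convex, so by Lemma 2 it suffices to show that they meet pairwise. Any two of the sets $W(g_i,Ld_{ij})$ meet by the earlier choices, the triangle inequality and (12).

Next, $|h_j-g_i|\le\theta_{h_j}/w+d_{ij}$ for $i<j$, so $E_{g_i}(d_{ij})$ meets $Q_{h_j}$. For $k\in G_{h_j}$, the curve $t\mapsto\pi_{E_{g_i}(td_{ij})}k$, $0\le t\le1$, starts at $g_i$ and is $Ld_{ij}$-Lipschitz. By (2), it ends in $G_{h_j}$. Thus $W(g_i,Ld_{ij})$ meets $G_{h_j}$, and $g_j$ can be chosen.

We have obtained an $L$-Lipschitz selection on each finite subset of $B(X)$. Each $G_f$ is compact in the pointwise topology. In the compact product $\prod_fG_f$, the conditions $\|Tf-Th\|\le L\|f-h\|$ define closed sets with the finite intersection property. Any common point is the required selection.

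Sharpness is proved in the next two examples. ∎

**Example 2.** We refine the argument that gives the lower bound 2 for retractions onto $C(K)$ (cf. [2, 6]). Fix $L,\kappa\ge1$. Let $X$ consist of two disjoint copies of $[-1,1]$, and write functions on $X$ as pairs. Put

$$G=\{(g,Lg): g\in C[-1,1]\text{ is nondecreasing}\}.$$

This is a closed separable sublattice. It is $L$-admissible, with $E_k(t)=[k-tv,k+tv]$ for $k\in G$, where $v=(1,L)$. Let $w=\kappa$ on $[-1,0]$ in the first copy, and $w=1$ elsewhere.

Let $r=1/(5L)$. Let $f$ and $h_n$ vanish on the second copy and take the following values on the first:

| | $[-1,0]$ | $(0,1/n)$ | $[1/n,1]$ |
|---|---|---|---|
| $f$ | $-1/\kappa$ | $1$ | $1$ |
| $h_n$ | $-1/\kappa+r$ | $1-r$ | $1+r$ |

Thus $\|f-h_n\|=r$. By continuity, the error of $(g,Lg)$ as an approximation to $f$ is at least $\max(|1+\kappa g(0)|,\,|1-g(0)|)$. The zero function has error 1. Hence $\theta_f=1$, and every best approximation to $f$ has $g(0)=0$.

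To approximate $h_n$, take $g=\nu r$ on $[-1,0]$, $g=\lambda r$ on $[1/n,1]$, and $g$ linear in between. By (7), the weighted error on the first copy is $1-(1+\nu)r$. On the second copy it is $L\lambda r\le3/5\le1-(1+\nu)r$. So $\theta_{h_n}\le1-(1+\nu)r$, and every best approximation $(g,Lg)$ to $h_n$ satisfies

$$g(1/n)\ge1+r-\theta_{h_n}\ge\lambda r.$$

Evaluating at the point $1/n$ of the second copy, we find that every selection satisfies

$$\liminf_{n\to\infty}\frac{\|Th_n-Tf\|}{\|h_n-f\|}\ge L\lambda .$$

When $L=1$ the second copy can be omitted. Thus $(3\kappa+1)/(\kappa+1)$ is already the exact constant for approximation by continuous nondecreasing functions on an interval, with this weight. Here $u=f_2$ is discontinuous, so there is no greatest best approximation and the theorem of [8] does not apply.

**Example 3.** Let $X$ have three points, let $G=\{c(1,1,L):c\in\mathbb R\}$, and let $w=(\kappa,\kappa,1)$. This set is pointwise closed and, as in Example 2, $L$-admissible. For $0\le r\le1/L$, the only best approximation to $(1+r,-1+r,0)$ is $r(1,1,L)$. Hence no selection has Lipschitz constant below $L$.

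## 4. Approximation by Subsets Stable under Truncation

For $L=1$, condition (A) follows from the other requirements of Definition 2.

**Lemma 4.** *A nonempty closed set $G$ is 1-admissible if and only if it satisfies* (3).

*Proof.* For $L=1$ we necessarily have $E_g(t)=[g-t,g+t]$, so (B) is equivalent to (3). We must deduce (A).

Fix $g,h\in G$ and $\alpha>0$. By (3), the map $R_gk=\operatorname{med}(k-\alpha,g,k+\alpha)$ sends $G$ into itself, and so does $\Phi=R_hR_g$. These maps act pointwise.

Fix $x$, put $a=g(x)$ and $b=h(x)$, and suppose $a\le b$; the other case follows by changing signs. At $x$, the map $\Phi$ acts as a nondecreasing real function $\phi$ satisfying

$$\phi(t)=\min(b,\max(a+\alpha,t))\qquad(a\le t\le b),$$

$$\min(a,t+\alpha)\le\phi(t)\le\max(b,t-\alpha)\qquad(t\in\mathbb R).$$

The first relation gives $\phi^n=\phi$ on $[a,b]$ for $n\ge1$. Suppose that $n\alpha$ is at least the distance from $t$ to $[a,b]$. The second relation and monotonicity then give $\phi^n(t)=b$ if $t>b$, and $a\le\phi^n(t)\le a+\alpha$ if $t<a$. In all cases, $|\phi^n(t)-\operatorname{med}(a,b,t)|\le\alpha$.

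Thus, for $k\in G$ and large $n$, we have $\|\Phi^nk-\operatorname{med}(g,h,k)\|\le\alpha$. Since $\alpha$ is arbitrary and $G$ is closed, (A) follows. ∎

*Remark 1.* Let $A$ be a closed sublattice of $B(X)$, such as $B(X)$ itself or the space $C_b(X)$ of bounded continuous functions. Let $G\subset A$ be stable under adding real constants. Suppose that $G$ is admissible with respect to $A$ in the sense of [8], so that each element of $A$ has a least majorant and a greatest minorant in $G$. Then $G$ is 1-admissible.

Indeed, for $g,h\in G$ the least majorant of $\min(g,h)$ lies below both $g$ and $h$, so it equals $\min(g,h)$. The dual argument applies to $\max(g,h)$, and (3) follows. If $f$ is in the closure of $G$, its least majorant lies between $f$ and $g+\|f-g\|$ for every $g\in G$, so $f\in G$.

When $A=B(X)$, the first argument applies to all bounded families in $G$. Then $G$ contains the upper limits of its bounded nets, so it is pointwise closed. By Theorem 3(b), it has a nonexpansive selection for every weight.

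For $L=1$ formula (6) becomes explicit. Let $Y=\beta X\times\{-1,1\}$. For $p=(\xi,\pm1)\in Y$, write $g[p]=\pm g(\xi)$ and $w(p)=w(\xi)$. Put $t_+=\max(t,0)$ and

$$c(p,q)=\sup_{g\in G}\,(g[p]+g[q])\in(-\infty,+\infty].$$

**Theorem 4.** *Let $G$ be nonempty, closed and stable under truncation. Then, for every $f\in B(X)$ and every weight,*

$$\theta_f=\sup_{p,q\in Y}\frac{w(p)\,w(q)}{w(p)+w(q)}\,\big(f[p]+f[q]-c(p,q)\big)_+.\tag{13}$$

*In particular, $G=\{f\in B(X): f[p]+f[q]\le c(p,q)\text{ for all }p,q\in Y\}$, and $G$ is convex.*

*Proof.* For every $g\in G$,

$$f[p]+f[q]-c(p,q)\le(f-g)[p]+(f-g)[q]\le\|f-g\|_w\Big(\frac1{w(p)}+\frac1{w(q)}\Big).$$

So the right side of (13) is at most $\theta_f$. Let $s$ exceed it, and put $a(p)=f[p]-s/w(p)$. Then $a(p)+a(q)<c(p,q)$ for all $p,q$. The sets

$$C_p=\{g\in G:g[p]>a(p)\}$$

are median convex, and the case $q=p$ shows that they are nonempty.

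We claim that they meet pairwise. Choose $g\in G$ with $g[p]+g[q]>a(p)+a(q)$. If $g\notin C_p\cap C_q$, we may assume $g\notin C_q$ and choose $\alpha$ with

$$0\le a(q)-g[q]<\alpha<g[p]-a(p).$$

Take $h\in C_q$ and $k=\operatorname{med}(g-\alpha,h,g+\alpha)\in G$. Then

$$k[p]\ge g[p]-\alpha>a(p),\qquad k[q]\ge\min(h[q],\,g[q]+\alpha)>a(q),$$

which proves the claim.

Given $\xi,\zeta\in\beta X$, apply Lemma 2 to the sets $C_p$ with $p\in\{\xi,\zeta\}\times\{-1,1\}$. This gives $g\in G$ with $e_g(\xi)<s$ and $e_g(\zeta)<s$. By Lemma 4 and (6), $\theta_f\le s$, and (13) follows. The last assertion holds because $G$ is closed, so that $f\in G$ exactly when $\theta_f=0$. ∎

Inequalities of the same form describe the weakly externally hyperconvex polyhedra with interior in $\ell_\infty^n$ [7].

Lemma 3 does not require separability, and it can be combined with known insertion operators. Candido [2, Theorem 6] proved the following for every monotonically normal compact Hausdorff space $K$. To each pair $a\le b$ of bounded functions, with $a$ upper and $b$ lower semicontinuous, one can assign $\Theta(a,b)\in C(K)\cap[a,b]$ so that

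$$\|\Theta(a,b)-\Theta(a',b')\|\le\max(\|a-a'\|,\|b-b'\|).$$

Only the next statement depends on this result.

**Corollary 1.** *Let $K$ be a monotonically normal compact Hausdorff space. For every weight on $K$, continuous or not, $C(K)$ has a selection with Lipschitz constant $(3\kappa+1)/(\kappa+1)$.*

*Proof.* The set $C(K)$ is 1-admissible. For $f\in B(K)$, define pointwise

$$a_f=\sup_{h\in B(K)}\big(h-\theta_h/w-\lambda\|f-h\|\big),\qquad b_f=\inf_{h\in B(K)}\big(h+\theta_h/w+\lambda\|f-h\|\big).$$

Then $a_f\ge f_1$ and $b_f\le f_2$. Given $\varepsilon>0$, take $F$ from Lemma 3 and write $F(0)=\{g\}$, where $g\in C(K)$. Since $F(t)\subset[g-t,g+t]$, relation (8) gives $a_f\le g+\varepsilon$ and $b_f\ge g-\varepsilon$.

The same bounds hold for the upper semicontinuous envelope $\overline a_f$ and the lower semicontinuous envelope $\underline b_f$. As $\varepsilon$ is arbitrary,

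$$f_1\le\overline a_f\le\underline b_f\le f_2 .$$

Both $a_f$ and $b_f$ are $\lambda$-Lipschitz in $f$, and passing to envelopes is nonexpansive. So $Tf=\Theta(\overline a_f,\underline b_f)$ is the required selection. ∎

## 5. Nonlinear Semi-Isotone Approximation

Let $X$ carry a topology and a partial order, with no compatibility assumed. Let $s\ge0$ be any function on $X$, and let $\psi\colon\mathbb R\to\mathbb R$ satisfy

$$(b-a)/L\le\psi(b)-\psi(a)\le b-a\qquad(a\le b).$$

Define

$$P=\{g\in B(X):\ \psi(g(x))\le\psi(g(y))+s(x)\ \text{ whenever } x\le y\}.$$

For $\psi(t)=t$ these are the semi-isotone functions of [8]. There, approximation from $P\cap C_b(X)$ is treated when $X$ is a chain and $f$, $w$ and $s$ are continuous. None of these restrictions is needed below.

**Theorem 5.** *The sets $P$ and $P\cap C_b(X)$ are $L$-admissible. Hence Theorem 2 applies to both, for every bounded $f$ and every weight. The set $P$ has a selection with Lipschitz constant $L$. If $X$ is compact and metrizable, then $P\cap C_b(X)$ has a selection with Lipschitz constant $L(3\kappa+1)/(\kappa+1)$.*

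*Proof.* Both sets are closed sublattices containing the constants, so (A) holds. Together with $g$, each contains $g^t=\psi^{-1}(\psi\circ g+t)$ for all real $t$. The difference quotients of $\psi^{-1}$ lie in $[1,L]$, so $E_g(t)=[g^{-t},g^t]$ satisfies (B).

The set $P$ is pointwise closed, and $C_b(X)$ is separable when $X$ is compact and metrizable. Theorem 3 now gives the selections. ∎

The same proof applies to the constraints $|\psi(g(x))-\psi(g(y))|\le\omega(|x-y|)$, with $\omega\ge0$, on a subset of the line. It also applies to the constraints $g(\tau(x))=g(x)$ for any map $\tau\colon X\to X$.

**Example 4.** Let $X=[0,1]$, $s=1$ and $\psi(t)=\min(t,t/2)$, so that $L=2$. The functions $-1-x$ and $2-2x$ belong to $P\cap C[0,1]$. Their mean $g$ has $\psi(g(0))-\psi(g(1))=5/4$, so it does not. Thus $P\cap C[0,1]$ is a nonconvex 2-admissible set. By Theorem 4, it lies outside the class treated in [3].
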